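# Energy Exponents of Type-Based Unsourced Multiple Access: A Threshold at Two Messages per Channel Use

Claude

*Autonomous unpublished manuscript*

**Abstract.** In type-based unsourced multiple access (TUMA), $K$ users transmit from a common codebook, without private randomness, over $N$ uses of a Gaussian channel. We study the least energy per user $E^*$ at which every type with $s$ active messages out of $M$ can be estimated within expected total variation $\epsilon$. We let $N\to\infty$ and $s/N\to\beta$, with $\epsilon\ge s/K$ vanishing subexponentially in $N$. For $1<\beta<2$, we bound $E^*$ above and below independently of $K$. For $\beta\ge2$, we prove that
$$E^*\approx (K/s)^{2\beta-4}\,(M/s)^{2\beta}\,\epsilon^{-2},$$
up to a factor $(MK/s^2)^{o(1)}$. Beyond two active messages per channel use, the energy of each user must therefore grow with the number of users. The converse holds for all codebooks, and the matching code uses the Chinese remainder theorem. The i.i.d. Gaussian ensemble misses this threshold: for every $\beta>1$, it needs energy at least $(K/s)^{2\beta-2-o(1)}$ under any decoder.

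## I. Introduction

In voting, target counting and federated aggregation, the receiver needs to know how many devices hold each value. Type-based multiple access [1] assigns an orthogonal waveform to each value. Equal codewords add coherently, so the energy per user needed for a fixed accuracy decays quadratically in the number of users. The price is one channel use per possible value.

TUMA [3] avoids this price by using a nonorthogonal common codebook, as in unsourced multiple access (UMA) [2]. Krishnan, Okumus, Ngo and Durisi [4] derived a Gaussian random-coding bound on its total variation error. They identified two competing effects of collisions: they provide a power gain, but they create multiplicities that must be estimated. An achievability bound cannot decide which effect prevails for the best code.

Recent work on histogram detection treats orthogonal signaling [5], [6]. The analog estimation schemes in [7] need at least as many channel uses as parameters. Stable compressed sensing of real amplitudes needs at least as many measurements as nonzero entries [8]. Integrality can be exploited to recover sparse vectors exactly [9], [10], but TUMA only requires the leading digits of each multiplicity. We know of no earlier result that determines what this relaxation is worth when the active messages outnumber the channel uses.

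*Contributions:* We address this question to first order in the logarithm of the energy. We consider the worst-case type and the asymptotic regime (3) below, with $\beta$ active messages per channel use.

- For $1<\beta<2$, the coherent gain disappears, but an energy independent of the number of users suffices.
- For $\beta\ge2$, we find the joint exponents of the number of users, the number of messages and the accuracy.
- If the list of active messages must also be recovered and the payload is large, we find the exponent for every $\beta\neq2$. It equals the UMA exponent for $\beta<2$.
- For $\beta>1$, the ensemble used in [4] has a strictly suboptimal exponent in the number of users.

One gap remains. For $1<\beta<2$ and without the list requirement, our bounds on the payload exponent do not match in general.

Our codes borrow from hybrid digital–analog coding [11], power shaping [12], syndrome decoding of modulo sums [10], [13], and multilevel lattices built with the Chinese remainder theorem [14]. The converse applies a given decoder repeatedly at different scales, an idea related to the sparse recovery lower bound in [15].

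*Notation:* Logarithms are natural, $x^+=\max\{x,0\}$, and $[M]=\{1,\dots,M\}$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_m$ for a standard basis vector, and $\mathsf A_{\mathcal B}$ for the columns of $\mathsf A$ indexed by $\mathcal B$. Entropy and differential entropy are $H$ and $h$. The abbreviation w.h.p. means with probability $1-e^{-\Omega(N)}$, uniformly over types. The proofs use small constants $\theta$ and $\eta$. The implied constant of an $O(\cdot)$ term that displays $\theta$ or $\eta$ depends only on $\beta$. Other implied constants may also depend on $\theta$ and $\eta$.

## II. System Model

We use the channel of [4], writing $K$ and $s$ for its $\mathrm K_{\rm a}$ and $\mathrm M_{\rm a}$. Both are known. If $n_m$ users hold message $m\in[M]$, the output is
$$\mathbf Y=\sum_{m=1}^M n_m\mathbf c_m+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathsf I_N).\tag{1}$$
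The multiplicity vector belongs to
$$\mathfrak P=\{\mathbf n\in\mathbb N_0^M:\ |\mathrm{Supp}(\mathbf n)|=s,\ \|\mathbf n\|_1=K\}.$$

**Definition 1 (TUMA Code).** A TUMA code with energy $E$ consists of a possibly random codebook with $\|\mathbf c_m\|^2\le E$ for all $m$, and a decoder that knows the codebook and outputs $\hat{\mathbf n}\in\mathfrak P$, such that
$$\mathbb E\left[\frac{\|\hat{\mathbf n}-\mathbf n\|_1}{2K}\right]\le\epsilon\quad\text{for every }\mathbf n\in\mathfrak P.\tag{2}$$

The left side is the expected total variation between the two types. As in [4], the expectation includes the codebook, and users with the same message send the same codeword. We require one code to serve all types. Let $E^*$ be the infimum of the feasible energies, and let $q^*=\frac12\log E^*$.

Let $\lambda=K/s$ be the mean multiplicity, and set
$$\ell=\log\lambda,\qquad b=\log(M/s),\qquad a=\log(1/\epsilon).$$
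We consider arbitrary parameter sequences with
$$N\to\infty,\quad s/N\to\beta\in(0,\infty),\quad a\to\infty,\quad a=o(N),\quad a\le\ell.\tag{3}$$
The last condition says that an error of about one count per message is tolerated. There is no upper limit on $\ell$ or on the payload $b$, and $b=0$ is allowed.

A sequence of codes is *list-consistent* if the decoder also outputs a set $\hat{\mathcal S}\subseteq[M]$ with $\max_{\mathbf n}\mathbb E|\hat{\mathcal S}\,\triangle\,\mathrm{Supp}(\mathbf n)|=o(s)$.

## III. Energy Exponents of TUMA

**Theorem 1 (Minimum Energy).** *Assume (3).*

*(a) If $\beta\ge2$, then*
$$q^*=(\beta-2)\ell+\beta b+a+o(b+\ell).\tag{4}$$
*The right side is a lower bound on $q^*$ for every $\beta>1$.*

*(b) If $1<\beta<2$, then*
$$(\beta-1)(a+b)-o(a+b)\le q^*\le(\beta-1)a+\frac{\beta}{2-\beta}\,b+o(a+b).\tag{5}$$
*If $\log\ell=o(a+b)$, the coefficient $\beta/(2-\beta)$ can be replaced by $\beta$.*

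*(c) If $\beta<1$, then $q^*\le-\ell+a+\frac{\beta}{1-\beta}b+o(a+b)$.*

Part (c) is the familiar coherent gain. We include it for contrast and do not claim that it is tight.

Since the theorem holds along every sequence satisfying (3), its error terms are uniform. For each $\delta>0$ there is an $a_0$ such that $o(x)$ may be replaced by an error of at most $\delta x$ whenever $a_0\le a\le\min\{\ell,N/a_0\}$ and $|s/N-\beta|\le1/a_0$. In particular, one may fix such $N,s,\epsilon$ and any $M$, and let $K\to\infty$.

**Theorem 2 (Type and List).** *Assume (3), $\beta\ne2$ and $a+\log\ell=o(b)$. There is a list-consistent sequence of TUMA codes with*
$$\tfrac12\log E\le(1+o(1))\big(\beta b+(\beta-2)^+\ell\big),$$
*and every list-consistent sequence of TUMA codes satisfies the reverse inequality.*

The term $\beta b$ is already needed in UMA with $s$ distinct messages. Below $\beta=2$, the multiplicities thus add nothing to the exponent.

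**Theorem 3 (Gaussian Ensemble).** *Assume (3) and $\beta>1$. If the codewords are i.i.d. $\mathcal N(\mathbf 0,(E/N)\mathsf I_N)$ and some decoder satisfies (2), then $\frac12\log E\ge(\beta-1)\ell-o(\ell)$.*

The threshold has a simple explanation. The multiplicities contain about $s\ell$ nats, most of them in low-order digits that the receiver does not want. No user can remove these digits, since no user knows the multiplicities. Coherent addition provides room for $N\ell$ nats. We show that at most a further $N(\ell-a)$ nats can be hidden below the noise. The rest must be paid for with energy.

We now prove Theorems 1 and 2. The lemmas and Theorem 3 are proved in the appendices. We use two elementary counts:

- **(C1)** For $j=O(N)$, at most $\exp(j(\log R)^++O(N))$ vectors of $\mathbb Z^j$ have $\ell_1$ norm $O(RN)$. A random vector in $\mathbb Z^j$ with expected $\ell_1$ norm $O(N)$ has entropy $O(N)$.
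- **(C2)** At most $e^{tb}(1+e^{-b})^M\le e^{tb+s}$ subsets of $[M]$ have size at most $t$.

### A. Achievability

The first lemma reduces communication to counting points in balls.

**Lemma 1.** *Fix $\vartheta\in(0,1)$ and let $u_0\to\infty$. Let $\mathcal Z\subset\mathbb R^D$ be finite, $\mathbf z\in\mathcal Z$, and $\|\mathbf x-\mathbf z\|\le\sqrt N$. Suppose that*
$$\Gamma(u):=\log\big|\{\mathbf z'\in\mathcal Z:\|\mathbf z'-\mathbf z\|\le e^u\sqrt N\}\big|\le(1-\vartheta)Nu\quad\text{for all }u\ge u_0.$$
*Let $\Phi\in\mathbb R^{N\times D}$ have i.i.d. $\mathcal N(0,1/N)$ entries, and let $\mathbf Y=\Phi\mathbf x+\mathbf Z$. Then, w.h.p., the minimizer $\hat{\mathbf z}$ of $\|\mathbf Y-\Phi\mathbf z'\|$ over $\mathcal Z$ satisfies $\|\hat{\mathbf z}-\mathbf z\|\le e^{u_0}\sqrt N$.*

The second lemma gives an integer sketch that reveals almost all of the support, even if it has far fewer than $s$ rows. Its entries grow only polylogarithmically in $\lambda$.

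**Lemma 2.** *Assume (3). Let $N/2\le r\le(\beta+1)N$, and let $\eta>0$ be a small constant. There are a random matrix $\mathsf G\in\mathbb N_0^{r\times M}$ with column sums at most $e^\nu$, where*
$$\nu=(1+O(\eta))\,sb/r+O(\log\ell),$$
*an associated map $\mathcal D$ from $\mathbb Z^r$ to subsets of $[M]$, and a constant $C=C(\beta)$ with the following property. For each $\mathbf n\in\mathfrak P$ with support $\mathcal S$, w.h.p.:*

1. *$\operatorname{rank}\mathsf G_{\mathcal S}\ge\min\{r,s\}-C\eta N$;*
2. *$|\mathcal D(\mathbf g)\,\triangle\,\mathcal S|\le C\eta N$ for every $\mathbf g$ that differs from $\mathsf G\mathbf n$ in at most $N/a$ entries.*

We use two codes of the form $\mathbf c_m=\Phi\mathbf f_m$, with $\Phi$ independent of the vectors $\mathbf f_m$. Thus $\mathbf Y=\Phi\mathbf x+\mathbf Z$, where $\mathbf x=\sum_mn_m\mathbf f_m$.

If each $\|\mathbf f_m\|\le F$ w.h.p., we take $E=4F^2$ and replace any codeword that violates the energy constraint by zero. By a union bound, w.h.p. no active codeword is replaced.

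Since $e^{-\Omega(N)}=o(\epsilon)$, it suffices to obtain an $\ell_1$ error $o(\epsilon K)$ w.h.p. Projecting an estimate onto $\mathfrak P$ at most doubles that error. Throughout, $\theta>0$ is small and $N'=(1-\theta)N$. At the end we let $\theta\to0$ sufficiently slowly.

#### 1) A Two-Level Code

Let $1<\beta<2$ and $k=(\beta-1+3\theta)N<N'$. Independently label each message *strong* with probability $(1-2\theta)/\beta$, and *weak* otherwise. W.h.p., at most $N'$ strong and $k$ weak messages are active. Set
$$u_0=\frac{sb}{N'-k}+\theta a,\qquad\alpha=u_0+(1+\theta)a,\qquad q_0=\frac{sb+k\alpha}{N'}.$$
Take $\mathbf f_m=e^{q_0}\mathbf e_m$ for strong messages and $\mathbf f_m=e^{\alpha-\ell}\mathbf e_m$ for weak ones. For small $\theta$,
$$q_0=u_0-\theta a+\frac k{N'}(1+2\theta)a\ge u_0+\theta a\ge\alpha-\ell,\tag{6}$$
so we can take $F=e^{q_0}$.

Obtain $\mathbf z$ from $\mathbf x$ by rounding down its weak coordinates. Let $\mathcal Z$ contain all vectors obtained in this way from elements of $\mathfrak P$ with at most $N'$ strong and $k$ weak active messages. The weak coordinates sum to at most $se^\alpha$. Counting supports by (C2), and then values by (C1), gives
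$$\Gamma(u)\le sb+k\min\{u,\alpha\}+N'(u-q_0)^++O(N).$$
This is at most $N'u+O(N)$. For $u_0\le u\le q_0$, this follows from the choice of $u_0$, and for $u>q_0$ from the choice of $q_0$. Hence Lemma 1 applies with $\vartheta=\theta/2$. By (6), the estimate $\hat n_m=\hat z_m/\|\mathbf f_m\|$ satisfies
$$\|\hat{\mathbf n}-\mathbf n\|_1\le e^{\ell-\alpha}\sqrt{2s}\,(e^{u_0}+1)\sqrt N=O\big(Ke^{-(1+\theta)a}\big)=o(\epsilon K).$$
Letting $\theta\to0$ in (6) proves the upper bound in (5).

For $\beta<1$, make every message weak and take $k=s$. The same argument with $F=e^{\alpha-\ell}$ proves Theorem 1(c).

#### 2) Codebook Generation for the Remainder Code

The two-level code loses in the payload exponent, because weak messages must be loud enough to be identified. We now convey the identities through the integer sketch instead.

Let $\eta=\theta^3$. Set $r=\lfloor N'\rfloor$ if $\beta<2$, and $r=\lfloor(\beta-1+3\theta)N\rfloor$ otherwise. Put $k=(s-r)^++\lceil\theta N\rceil$. For small $\theta$,
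$$k\le N',\qquad k/N'=\kappa+O(\theta),\qquad\text{where }\kappa=\min\{1,(\beta-1)^+\}.$$
Take $\mathsf G$ from Lemma 2, and an independent $k\times M$ matrix $\mathsf R$ with i.i.d. $\mathcal N(0,1/N)$ entries. Define
$$u_0=\theta(a+b),\qquad\alpha=a+3u_0,\qquad q_0=2u_0+\frac{k\alpha+(r-N')^+(\ell+\nu)}{N'},$$
$$\mathbf f_m=\big(e^{q_0}\mathsf G\mathbf e_m,\ e^{\alpha-\ell}\mathsf R\mathbf e_m\big)\in\mathbb R^{r+k}.$$
Since $a\le\ell$, we can take $F=e^{q_0+\nu}+2e^{3u_0}$. Substituting $\nu$ gives
$$\tfrac12\log E\le\kappa a+\beta b+(r/N'-1)^+\ell+O(\theta)(a+b)+O(\log\ell).\tag{7}$$

#### 3) Decoder

The decoder first estimates the two sketches. Let $\mathcal Z=\mathcal Z_1\times\mathcal Z_2$, where
$$\mathcal Z_1=\{e^{q_0}\mathbf g:\mathbf g\in\mathbb N_0^r,\ \|\mathbf g\|_1\le Ke^\nu\}.$$
The set $\mathcal Z_2$ consists of the points of $\mathbb Z^k$ within distance $3e^\alpha\sqrt s/\eta$ of some $(e^\alpha/\eta)\mathsf R\mathbf w$, with $\mathbf w\in\mathbb N_0^M$ and $\|\mathbf w\|_1\le\eta s$.

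Obtain $\mathbf z$ from $\mathbf x$ by rounding down its last $k$ coordinates. For $\mathbf w=\lfloor\eta\mathbf n/\lambda\rfloor$, the vector $\mathbf n-(\lambda/\eta)\mathbf w$ has norm at most $\lambda\sqrt s/\eta$. W.h.p., $\mathsf R$ stretches it by a factor of at most two, and then $\mathbf z\in\mathcal Z$.

By (C1) and (C2), $\log|\mathcal Z_2|\le k\alpha+\eta sb+O(N)$. Therefore
$$\Gamma(u)\le k\min\{u,\alpha\}+r\min\{(u-q_0)^+,\ell+\nu\}+\eta sb+O(N).$$
For $u\le q_0$, the first two terms sum to at most $ku\le N'u$. For $u>q_0$, they sum to at most
$$k\alpha+N'(u-q_0)+(r-N')^+(\ell+\nu)\le N'u.$$
Also, $\eta sb\le\theta^2su$ for $u\ge u_0$. Thus Lemma 1 applies with $\vartheta=\theta/2$.

Write $\hat{\mathbf z}=(e^{q_0}\hat{\mathbf g},\hat{\mathbf y})$ and $\hat{\mathcal S}=\mathcal D(\hat{\mathbf g})$. W.h.p., the number of wrong entries of $\hat{\mathbf g}$ is at most $Ne^{2u_0-2q_0}\le N/a$. Hence, w.h.p., $\mathbf n'=\mathbf n$ passes the following three tests:

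- $\mathsf G\mathbf n'$ and $\hat{\mathbf g}$ differ in at most $N/a$ entries;
- $|\mathrm{Supp}(\mathbf n')\,\triangle\,\hat{\mathcal S}|\le C\eta N$;
- $\|e^{\alpha-\ell}\mathsf R\mathbf n'-\hat{\mathbf y}\|\le2e^{u_0}\sqrt N$.

The decoder outputs any $\hat{\mathbf n}\in\mathfrak P$ that passes them, together with the list $\hat{\mathcal S}$. If no vector passes, it outputs an arbitrary element of $\mathfrak P$.

#### 4) Error Analysis

Let $\mathbf v=\hat{\mathbf n}-\mathbf n$. By the first two tests, $\mathbf v$ is supported on $\mathcal S\cup\mathcal S'$ for some $\mathcal S'$ with $|\mathcal S'|\le2C\eta N$, and $\mathsf G\mathbf v$ vanishes outside a set $\mathcal I$ of at most $2N/a$ rows. For each pair $(\mathcal S',\mathcal I)$, these conditions define a subspace of dimension at most
$$s+|\mathcal S'|-\operatorname{rank}\mathsf G_{\mathcal S}+|\mathcal I|\le(s-r)^++O(\eta N)\le k-\theta N/2.$$
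There are at most $\exp(O(\eta)Nb+O(N))$ such subspaces, and they do not depend on $\mathsf R$.

A $k\times j$ standard Gaussian matrix with $2\le j\le k$ satisfies [16, Prop. A.3]
$$\mathbb P[\sigma_{\min}\le t]\le\left(\frac{e\sqrt k\,t}{k-j+1}\right)^{k-j+1}.$$
So the inequality $\|\mathsf R\mathbf v\|\ge e^{-u_0}\|\mathbf v\|$ fails somewhere on a given subspace with probability at most $\exp(-\theta^2N(a+b)/2+O(N))$. Since $\eta=\theta^3$ and $a\to\infty$, it holds w.h.p. on all the subspaces. The third test now gives
$$\|\mathbf v\|_1\le\sqrt{2s}\cdot4e^{2u_0+\ell-\alpha}\sqrt N=O(Ke^{-a-u_0})=o(\epsilon K).$$

Thus (7) is achievable. The coefficient of $\ell$ in (7) is zero for $\beta<2$, and $\beta-2+O(\theta)$ otherwise. The list always has size $O(N)$, by the construction in Appendix B, so its expected error is $O(\eta N)$. Letting $\theta\to0$ proves the upper bound in (4), the last claim of Theorem 1(b), and the achievability part of Theorem 2.

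### B. Converse

Consider any TUMA code with energy $E=e^{2q}$, and let $d=s-1$. Choose $d$ disjoint groups of $L=\lfloor(M-1)/d\rfloor$ messages in $[M-1]$, so that $\log L=b+O(1)$. Let $\Lambda$ be the power of two in $(\lambda/4,\lambda/2]$.

We draw a random type as follows. In group $i$, a uniformly chosen message $W_i$ has multiplicity $X_i=\Lambda+U_i$, where $U_i$ is uniform on $\{0,\dots,\Lambda-1\}$. All these variables are independent. The remaining users send message $M$.

Fix a codebook realization whose average error under this distribution is at most $\epsilon$. After subtracting $K\mathbf c_M$, the output is
$$\mathbf Y=\mathsf A\mathbf X+\mathbf Z,$$
where $\mathsf A$ has the independent columns $\mathbf c_{W_i}-\mathbf c_M$, each of norm at most $2e^q$.

Let $\hat X_i$ be the total estimated multiplicity in group $i$. Let $\hat W_i$ be a message with the largest estimate in that group. Then
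$$\mathbb E\|\hat{\mathbf X}-\mathbf X\|_1\le2\epsilon K=O(\epsilon\Lambda N).\tag{8}$$
If $\hat W_i\ne W_i$, group $i$ contributes at least $\Lambda$ to $\|\hat{\mathbf n}-\mathbf n\|_1$. The expected number of such groups is therefore $O(\epsilon N)$, and Fano's inequality gives
$$I(\mathbf W;\mathbf Y)\ge(1-O(\epsilon))db-O(N).\tag{9}$$

The next lemma is the main step. It shows that a code that conveys the leading digits of the multiplicities also conveys their remaining digits, except for at most $N$ multiplicities' worth.

**Lemma 3.** *Under (3) and (8), $H(\mathbf U\mid\mathbf W,\mathbf Y)\le N(\ell-a)+o(N\ell)$.*

The last lemma shows that continuous amplitudes allow at most about $N$ messages to be identified, at any energy.

**Lemma 4.** *Let $\beta>1$. Let $\tilde{\mathbf X}$ be uniform on $[\Lambda,2\Lambda)^d$ and $\mathbf Z'\sim\mathcal N(\mathbf 0,\mathsf I_N/2)$, with $\mathbf W,\tilde{\mathbf X},\mathbf Z'$ independent. Then*
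$$I(\mathbf W;\mathsf A\tilde{\mathbf X}+\mathbf Z')\le Nb+o(N(a+b)).$$

#### 1) The Lower Bound in (4)

The signal $\mathsf A\mathbf X$ is a sum of $d$ independent vectors of norm $O(e^{q+\ell})$. The Gaussian maximum-entropy bound gives
$$I(\mathbf W,\mathbf U;\mathbf Y)\le N(q+\ell)^++O(N).\tag{10}$$
On the other hand, by (9) and Lemma 3,
$$I(\mathbf W,\mathbf U;\mathbf Y)=I(\mathbf W;\mathbf Y)+H(\mathbf U)-H(\mathbf U\mid\mathbf W,\mathbf Y)\ge d(b+\ell)-N(\ell-a)-o(N(b+\ell)).$$
For $\beta>1$, these bounds force $q+\ell>0$. Dividing by $N$ proves the claim.

#### 2) The Lower Bound in (5)

Let $\mathbf V$ be independent and uniform on $[0,1)^d$, and put $\tilde{\mathbf X}=\mathbf X+\mathbf V$. Split the noise into independent parts $\mathbf Z',\mathbf Z''\sim\mathcal N(\mathbf 0,\mathsf I_N/2)$. Then $\mathbf Y=\mathbf Y'+\mathbf Y''$, where
$$\mathbf Y'=\mathsf A\tilde{\mathbf X}+\mathbf Z',\qquad\mathbf Y''=-\mathsf A\mathbf V+\mathbf Z''.$$
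The second output has no coherent gain. As in (10),
$$I(\mathbf W,\tilde{\mathbf X};\mathbf Y''\mid\mathbf Y')\le h(\mathbf Y'')-h(\mathbf Z'')\le Nq^++O(N).\tag{11}$$

As a function of $\mathbf W$, choose an orthogonal $d\times d$ matrix whose first $N$ rows span a space containing the row space of $\mathsf A$. Call these rows $\Pi$ and the others $\Pi_\perp$, and let $\mathbf T=\Pi\tilde{\mathbf X}$. By the chain rule, the left side of (11) is at least
$$I(\mathbf W;\mathbf Y''\mid\mathbf Y')+I(\tilde{\mathbf X};\mathbf Y''\mid\mathbf Y',\mathbf W,\mathbf T).\tag{12}$$
By (9) and Lemma 4, the first term is at least
$$I(\mathbf W;\mathbf Y)-I(\mathbf W;\mathbf Y')\ge(d-N)b-o(N(a+b)).$$

Given $(\mathbf W,\mathbf T)$, the output $\mathbf Y'$ is independent of $\tilde{\mathbf X}$. With $\boldsymbol\Delta=\tilde{\mathbf X}-\hat{\mathbf X}$, the second term of (12) is therefore at least
$$I(\tilde{\mathbf X};\hat{\mathbf X}\mid\mathbf W,\mathbf T)\ge h(\Pi_\perp\tilde{\mathbf X}\mid\mathbf W,\mathbf T)-h(\Pi_\perp\boldsymbol\Delta\mid\mathbf W).$$
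The first entropy equals $d\log\Lambda-h(\mathbf T\mid\mathbf W)$. It is at least $(d-N)\log\Lambda-O(N)$, because $\mathbf T$ has conditional covariance $\Lambda^2\mathsf I_N/12$.

For the second entropy, (8), (C1) and $\epsilon\Lambda\ge1/4$ show that $\lfloor\boldsymbol\Delta/(\epsilon\Lambda)\rfloor$ has entropy $O(N)$. Given this vector and $\mathbf W$, the vector $\Pi_\perp\boldsymbol\Delta$ lies in a ball of radius $\epsilon\Lambda\sqrt d$. Hence
$$h(\Pi_\perp\boldsymbol\Delta\mid\mathbf W)\le(d-N)\log(\epsilon\Lambda)+O(N).$$
Altogether, $Nq^+\ge(d-N)(a+b)-o(N(a+b))$. This proves the lower bound in (5).

#### 3) The Lower Bound in Theorem 2

For $\beta>2$, use (4). For $\beta<2$, use the same $\mathbf W$ but set every $X_i=1$. Fix a codebook realization with average list error $o(s)$. The list determines all but $o(s)$ of the $W_i$ on average. Fano's inequality and the maximum-entropy bound give
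$$(1-o(1))db-O(N)\le I(\mathbf W;\mathbf Y)\le Nq^++O(N).$$
Since $b\to\infty$, this completes the proof of Theorems 1 and 2. ∎

## IV. Numerical Results

We evaluate the exponents when the number of users dominates, that is, when $a+b=o(\ell)$. The table lists $\gamma$ in $E=(K/s)^{\gamma+o(1)}$.

| Load $\beta$ | Optimal code (Theorem 1) | Gaussian ensemble (Theorem 3) |
|---|---|---|
| 1.25 | 0 | at least 0.5 |
| 1.5 | 0 | at least 1 |
| 2 | 0 | at least 2 |
| 3 | 2 | at least 4 |

For $\beta<1$, Theorem 1(c) achieves $\gamma=-2$, so the optimal exponent jumps at $\beta=1$. At $\beta=1.5$, the optimal energy is bounded in $K$. The energy required by the Gaussian ensemble grows asymptotically by at least 10 dB per tenfold increase in $K$.

These statements concern $s$ comparable to $N$. They do not apply to the numerical example in [4], where $s\ll N$.

## V. Conclusion

For the worst-case type in the regime (3), the effect of collisions depends on the number of active messages per channel use. Below one, adding users reduces the energy that each needs. Between one and two, that energy stays bounded and bounded away from zero. Above two, it grows polynomially, with the exponents in (4).

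The payload exponent in (5) remains open, as do sharp constant factors. Our converse also uses the fact that equal messages produce equal codewords. Private randomness would allow the users to be subsampled, and it requires a separate analysis.

## Appendix A: Proof of Lemma 1

The vector $\mathbf Y-\Phi\mathbf z$ is centered Gaussian with covariance at most $2\mathsf I_N$. Its norm is at most $2\sqrt N$ w.h.p., in which case $\|\Phi(\hat{\mathbf z}-\mathbf z)\|\le4\sqrt N$.

If $\|\mathbf z'-\mathbf z\|\ge e^u\sqrt N$, the density of $\Phi(\mathbf z'-\mathbf z)$ is at most $(2\pi e^{2u})^{-N/2}$. A ball of radius $4\sqrt N$ has volume at most $(32\pi e)^{N/2}$. Thus
$$\mathbb P\big[\|\Phi(\mathbf z'-\mathbf z)\|\le4\sqrt N\big]\le e^{(2-u)N}.$$
Apply a union bound to the shells $e^u\sqrt N<\|\mathbf z'-\mathbf z\|\le e^{u+1}\sqrt N$, for $u=u_0,u_0+1,\dots$. The total probability is at most $\sum_{j\ge0}e^{N(3-\vartheta(u_0+j))}=e^{-\Omega(N)}$. ∎

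## Appendix B: Proof of Lemma 2

*Construction.* Let $J=\lceil1/\eta\rceil$, and let $r_0$ be a large constant. Form $T=\lfloor r/r_0\rfloor$ blocks of $r_0$ rows, and leave any remaining rows zero. Each block has $J$ *cells*. Set
$$\mu=\frac s{TJ},\qquad s_0=(1+\eta)\mu=O(\eta)r_0,\qquad\log p=\frac{s_0b}{r_0-s_0}+2\log\ell.$$
Independently for each block, give its cells $J$ distinct primes drawn uniformly from $[p,2p]$. Assign each message independently to a uniformly chosen cell among all $TJ$ cells.

Suppose that the cell of $m$ has prime $p'$, and that the primes of its block have product $P$. Column $m$ equals $(P/p')\mathbf g_m$ on that block and zero elsewhere. Here the $\mathbf g_m$ are drawn independently and uniformly from $\{0,\dots,p'-1\}^{r_0}$. The column sums are at most $e^\nu:=r_0(2p)^J$. This has the stated form, because $Js_0/(r_0-s_0)=(1+O(\eta))s/r$.

Modulo $p'$, the contributions of the other cells in the block vanish, and $P/p'$ is invertible. The block of $\mathsf G\mathbf n$ therefore reveals
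$$\sum_{m\text{ in the cell}}n_m\mathbf g_m\pmod{p'}.$$
For each cell, $\mathcal D$ seeks coefficients in $\mathbb F_{p'}$, supported on at most $s_0$ messages of the cell, that reproduce this sum. It picks one solution if there is any. It outputs the union of the supports, which has size at most $(1+\eta)s$.

*Balanced blocks.* Call a block balanced if:

- each of its cells has between $(1-\eta)\mu$ and $s_0$ active messages;
- it has at most $M/(\eta T)$ messages;
- its multiplicities sum to at most $K/(\eta T)$.

Each of the last two conditions fails for at most $\eta T$ blocks. By Chebyshev's inequality, the first fails for a given block with probability at most $J/(\eta^2\mu)$. This is below $\eta/2$ when $r_0$ is large. Reassigning one active message affects at most two blocks. By the bounded differences inequality, w.h.p. all but $3\eta T$ blocks are balanced.

*Good blocks.* Condition on the assignment of messages. A balanced block has each of the following properties with probability $1-o(1)$.

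1. None of its nonzero multiplicities is divisible by the prime of its cell. Indeed, there are $O(1)$ such multiplicities. Each is $O(\lambda)$, and so has $O(\ell)$ prime factors. The interval $[p,2p]$ contains $\Omega(p/\log p)$ primes, and $p\ge\ell^2$.
2. In each cell, the true coefficient vector is the only solution. Indeed, the cell has $O(e^b)$ messages, so there are $O((e^bp)^{s_0})$ candidates. A wrong candidate matches with probability at most $p^{-r_0}$. The union bound is $O(\ell^{-2(r_0-s_0)})$.
3. Its active columns have full rank over $\mathbb R$. Indeed, each $\mathbf g_m$ lies in a given proper subspace with probability at most $1/p$.

Call a balanced block good if all three properties hold. The blocks are conditionally independent, so w.h.p. all but $4\eta T$ blocks are good. Then
$$\operatorname{rank}\mathsf G_{\mathcal S}\ge(1-4\eta)T\min\{r_0,(1-\eta)s/T\},$$
which proves the first claim.

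Changing $N/a=o(T)$ entries leaves at least $(1-5\eta)T$ good blocks untouched. Their supports are decoded exactly, and they contain at least $(1-5\eta)(1-\eta)s$ active messages. The other blocks add at most $5\eta TJs_0=O(\eta N)$ messages to the output. This proves the second claim. ∎

## Appendix C: Proof of Lemma 3

Let $j_0=\lceil\log_2(\epsilon\lambda)\rceil\ge0$ and $t=2^{j_0}$. Then $\log t=\ell-a+O(1)$, and $t<\Lambda$ for small $\epsilon$. Define $\mathbf Y_t=\mathsf A\mathbf U+\mathbf Z/t$. Given $\mathbf W$, the output $\mathbf Y$ is equivalent to $\mathbf Y_1=\mathsf A\mathbf U+\mathbf Z$.

Adding independent noise cannot decrease differential entropy, so $h(\mathbf Y_t\mid\mathbf W)\le h(\mathbf Y_1\mid\mathbf W)$. Since $h(\mathbf Z/t)=h(\mathbf Z)-N\log t$, it follows that
$$H(\mathbf U\mid\mathbf W,\mathbf Y)\le H(\mathbf U\mid\mathbf W,\mathbf Y_t)+N\log t.\tag{13}$$
It remains to show that the first term on the right is $o(N\ell)$.

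For $0\le j\le j_0$, let $\mathbf D_j$ collect the $j$ leading binary digits of all entries of $\mathbf U$. Let $\mathbf U^{(j)}=\mathbf U\bmod(2^{-j}\Lambda)$. From $(\mathbf W,\mathbf Y_t,\mathbf D_j)$ one can compute
$$2^j\mathsf A\mathbf U^{(j)}+(2^j/t)\mathbf Z.$$
Add $\mathsf A(\Lambda\mathbf 1+\mathbf V)$, where $\mathbf V$ is independent and uniform on $\{0,\dots,2^j-1\}^d$. Since $2^j\le t$, we can also add independent Gaussian noise that brings the noise variance to one.

The vector $\tilde{\mathbf U}=2^j\mathbf U^{(j)}+\mathbf V$ is uniform on $\{0,\dots,\Lambda-1\}^d$, and it is independent of $\mathbf W$ and the noise. We have thus simulated the original channel with $\tilde{\mathbf U}$ in place of $\mathbf U$. By (8), the given decoder estimates $\tilde{\mathbf U}$ with expected $\ell_1$ error $O(\epsilon\Lambda N)$.

The leading digit of $\tilde U_i$ is digit $j+1$ of $U_i$. Thresholding the estimate at $\Lambda/2$ recovers this digit, unless $|\tilde U_i-\Lambda/2|\le\sqrt\epsilon\Lambda$ or the estimation error exceeds $\sqrt\epsilon\Lambda$. Averaged over $i$, these events have probability $O(\sqrt\epsilon)$. Fano's inequality gives, uniformly in $j<j_0$,
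$$H(\mathbf D_{j+1}\mid\mathbf D_j,\mathbf W,\mathbf Y_t)=o(N).$$

For $j=j_0$, divide the estimate by $t$ and round. This recovers $\mathbf U^{(j_0)}$ up to an integer vector with expected $\ell_1$ norm $O(\epsilon\Lambda N/t+N)=O(N)$. By (C1), $H(\mathbf U\mid\mathbf D_{j_0},\mathbf W,\mathbf Y_t)=O(N)$.

The chain rule now gives $H(\mathbf U\mid\mathbf W,\mathbf Y_t)\le j_0\,o(N)+O(N)=o(N\ell)$. Substituting into (13) proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We use the following column selection theorem. If $\mathsf A$ has $d$ columns and rank $\rho<j\le d$, then some set $\mathcal B$ of at most $j$ columns satisfies
$$\mathsf A_{\mathcal B}\mathsf A_{\mathcal B}^{\mathsf T}\succeq\left(\frac{\sqrt j-\sqrt\rho}{\sqrt j+\sqrt d}\right)^2\mathsf A\mathsf A^{\mathsf T}.$$
This is dual-set spectral sparsification [17], with the standard basis as the second set; see also [18]. Take $j=\lceil(1+\theta)N\rceil\le d$, and choose $\mathcal B$ as a function of $\mathbf W$. Define
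$$\Sigma=\mathsf I_N+\Lambda^2\mathsf A\mathsf A^{\mathsf T},\qquad\Sigma_{\mathcal B}=\mathsf I_N+\Lambda^2\mathsf A_{\mathcal B}\mathsf A_{\mathcal B}^{\mathsf T}.$$
Then $c\Sigma\preceq\Sigma_{\mathcal B}\preceq\Sigma$ for some $c=c(\theta,\beta)>0$.

Let $\mathbf Y'=\mathsf A\tilde{\mathbf X}+\mathbf Z'$. The matrix $\Lambda\Sigma^{-1/2}\mathsf A$ has operator norm at most one, and $\|\tilde{\mathbf X}/\Lambda\|^2\le4d$. Hence $\mathbb E\|\Sigma_{\mathcal B}^{-1/2}\mathbf Y'\|^2=O(N)$. Since $\Sigma_{\mathcal B}$ is a function of $(\mathcal B,\mathbf W_{\mathcal B})$,
$$h(\mathbf Y'\mid\mathcal B,\mathbf W_{\mathcal B})\le\tfrac12\mathbb E\log\det\Sigma+O(N).$$

The relative entropy of $\tilde{\mathbf X}$ from the Gaussian with the same mean and covariance is $O(N)$. By data processing, the same holds for $\mathbf Y'$ given $\mathbf W$. Its conditional covariance is at least $\Sigma/12$, so
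$$h(\mathbf Y'\mid\mathbf W)\ge\tfrac12\mathbb E\log\det\Sigma-O(N).$$
Therefore
$$I(\mathbf W;\mathbf Y')\le H(\mathcal B,\mathbf W_{\mathcal B})+h(\mathbf Y'\mid\mathcal B,\mathbf W_{\mathcal B})-h(\mathbf Y'\mid\mathbf W)\le(1+\theta)Nb+o(Nb)+O(N).$$
The lemma follows because $\theta$ is arbitrary and $a\to\infty$. ∎

## Appendix E: Proof of Theorem 3

Put $Q=\sqrt E$. The decoder can simulate a smaller energy by scaling its input and adding noise, so we may assume $Q\ge1$.

Use the random type of Section III-B with $\mathbf W$ fixed, and keep the codebook random. The output is equivalent to $\mathbf Y_1=\mathsf A\mathbf U+\mathbf Z$. Its density given the codebook is
$$f(\mathbf y)=\Lambda^{-d}\sum_{\mathbf u}\varphi(\mathbf y-\mathsf A\mathbf u),$$
where $\varphi$ is the standard Gaussian density on $\mathbb R^N$.

Draw $\mathbf U'$ from the posterior of $\mathbf U$ given the output and the codebook. Both vectors have the same joint law with the estimate, so $\mathbb E\|\mathbf U'-\mathbf U\|_1\le4\epsilon K$. Consequently,
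$$\mathbb P\big[\|\mathbf U'-\mathbf U\|_1\le\sqrt\epsilon\Lambda d\big]\to1.$$

With probability at least $3/4$, the output lies in a ball centered at $\mathsf A\,\mathbb E\mathbf U$ of volume $V=e^{O(N)}(Q\Lambda)^N$. Hence $f(\mathbf Y_1)\ge1/(4V)$ with probability at least $1/2$. Bayes' rule then gives
$$\tfrac12-o(1)\le4V\Lambda^{-d}\sum_{\mathbf v\in\mathbb Z^d:\ \|\mathbf v\|_1\le\sqrt\epsilon\Lambda d}\mathbb E\,\varphi(\mathbf Z-\mathsf A\mathbf v).\tag{14}$$

The vector $\mathsf A\mathbf v$ is $\mathcal N(\mathbf 0,\sigma^2\mathsf I_N)$ with $\sigma\ge Q\|\mathbf v\|_1/\sqrt{dN}$. The corresponding summand is at most $\min\{1,\sigma^{-N}\}$. By (C1), the vectors with $\|\mathbf v\|_1\le d$ contribute at most $e^{O(N)}$. Those with $2^{j-1}d<\|\mathbf v\|_1\le2^jd$ contribute at most $e^{O(N)}Q^{-N}2^{j(d-N)}$. Summing this geometric series in (14) yields
$$\tfrac12-o(1)\le e^{O(N)}\left(Q^N\Lambda^{N-d}+\epsilon^{(d-N)/2}\right).$$
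The contribution of the second term tends to zero, because $\beta>1$ and $\epsilon\to0$. Hence $\log Q\ge(d/N-1)\ell-O(1)$. ∎
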